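# A sharp steplength threshold for the optimal choice of parameters in interior-point methods

Claude

*Autonomous unpublished manuscript*

We consider primal-dual interior-point methods for strictly feasible linear programs with $n$ variables. Each iteration chooses a steplength $\alpha\ge 0$, a centering parameter $\mu\ge0$ and a real weight $\omega$ for Mehrotra's corrector. The duality gap may not increase, and the iterates, but not the segments between them, must lie in the wide neighborhood of the central path. We show that the number of iterations under the best possible choice of parameters has a threshold at steplengths of order $n$. If $\alpha\le\max\{2,\eta n\}$, where $\eta>0$ depends only on the neighborhood, then every choice needs $2^{\Omega(n)}$ iterations on some problems, whose data have exponentially many digits. If steplengths up to $20n$ are allowed, then every problem can be solved exactly in $O(n)$ iterations from every point of the neighborhood, and in $2n-1$ from a well-centered point. This linear order is optimal. The upper bound has an analogue for strictly feasible semidefinite programs. It is an existence result, proved by a Borsuk–Ulam argument, and gives no efficient way to find the parameters.

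## 1 Introduction

An iteration of a predictor-corrector method for linear programming (LP) computes a few directions from one factorization and then combines them. Mehrotra [12] fixes the coefficients by a heuristic. Jarre and Wechs [11], Villas-Bôas and Perin [15] and Colombo and Gondzio [6] obtain some of them by optimization. Santos, Villas-Bôas, Oliveira and Perin [14] optimize the steplength $\alpha$, the centering parameter $\mu$ and the corrector weight $\omega$ together. Their Optimized Choice of Parameters Method (OCPM) selects the triple that minimizes a merit function at the next iterate, which must lie in the wide neighborhood of the central path. They point out that this choice is greedy, since it ignores later iterations. This leaves open how much can be gained by choosing the parameters of all iterations optimally.

For pivoting methods, the corresponding question is the monotone form of the polynomial Hirsch conjecture. Natura [13] recently proved its analogue for circuit walks. For interior-point methods the evidence has been negative. Allamigeon, Benchimol, Gaubert and Joswig [2] refuted the continuous Hirsch conjecture of [8]. They also constructed problems on which every polygonal trajectory contained in the wide neighborhood has exponentially many segments; see [4, 19] for other barriers. The method of Allamigeon, Dadush, Loho, Natura and Végh [3] comes within a polynomial factor of the best such trajectory, and takes $O(2^nn^{1.5}\log n)$ iterations. The recently announced strongly polynomial algorithms for LP (see [20]) use other techniques and do not bound the number of Newton iterations.

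The lower bound of [2] does not settle the question, because OCPM constrains only the iterates. A step with a heavily weighted corrector, or one much longer than the Newton step, can leave the neighborhood and return to it. Moreover, the cap $\alpha\le1$ used in [14] is not imposed by feasibility.

In this work we answer the question for strictly feasible iterates, with $\mu\geq0$ and a nonincreasing gap. The answer depends on the largest steplength $\bar\alpha$ allowed.

- If $\bar\alpha\le\max\{2,\eta n\}$, with $\eta>0$ depending only on the neighborhood, then every choice of parameters needs $2^{\lfloor n/80\rfloor-2}$ iterations on some problem, whatever the corrector weights (Theorem 2). This covers OCPM and every lookahead version of it. As in [2], the data have exponentially many digits.
- If $\bar\alpha\ge20n$, then some choice solves any given problem exactly in $O(n)$ iterations from any point of the neighborhood, with no corrector (Theorem 1). No choice achieves $o(n)$ on all problems (Proposition 2).

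The threshold comes from the size of the feasible region. A long step converts the deviation of the iterate from the central path into a displacement about $\alpha$ times as large, so the deviation can store a direction. In the local norm, the feasible points with a smaller gap lie within distance $2n$. Steplengths of order $n$ are therefore needed to cross this set, and a topological argument shows that the right direction can then be stored.

Several ingredients come from earlier work. The hard problems are built from a variant of those in [2]. Repeating variables in order to steer the central path is an idea used in [7]. The comparison of an iterate with coordinatewise maxima is from [2, 3]. The homological form of the Borsuk–Ulam theorem is classical [16]. The symmetry of the doubled Newton step in Lemma 1 is the polarization that also underlies Kahan's discretization of quadratic vector fields [5].

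Products and quotients of vectors are componentwise, $e$ is the vector of ones and $\|\cdot\|$ is the Euclidean norm. A caret marks the next iterate. Standard facts on the central path are taken from [17].

Section 2 describes the class of methods. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 contains final remarks.

## 2 Optimal choice of parameters framework

Consider the primal-dual pair

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+z=c,\ z\ge0\}, \tag{P-D}$$

where $A\in\mathbb R^{m\times n}$ has full row rank and $n\ge2$. We assume that a feasible point with $(x,z)>0$ exists. Since $z$ determines $y$, we write $w=(x,z)$.

Let $\mathcal W$ be the affine space defined by the equations of (P-D). Its direction space $\mathcal L=\ker A\times\operatorname{range}A^T$ has dimension $n$. Its elements $u=(u_x,u_z)$ satisfy $u_x^Tu_z=0$. Hence the average gap $\varphi(w):=x^Tz/n$ is affine on $\mathcal W$, and

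$$z^T\hat x+x^T\hat z=n\big(\varphi(w)+\varphi(\hat w)\big)\qquad\text{for all }w,\hat w\in\mathcal W. \tag{1}$$

On feasible points, $\varphi$ is the merit function of [14].

A strictly feasible point is determined by its products $xz$. It is *central* if $xz=\varphi e$. There is one central point for each $\varphi>0$, and it depends continuously on $\varphi$. We use the neighborhoods

$$\mathcal N_2(\beta):=\{w\in\mathcal W: w>0,\ \|xz-\varphi e\|\le\beta\varphi\},\qquad \mathcal N_{-\infty}(\gamma):=\{w\in\mathcal W: w>0,\ xz\ge\gamma\varphi e\}.$$

### 2.1 Search directions

For $w>0$, the map $J_wu:=zu_x+xu_z$ is an isomorphism from $\mathcal L$ onto $\mathbb R^n$. The affine-scaling, centering and corrector directions are

$$\Delta w^{\rm af}=-J_w^{-1}(xz),\qquad \Delta w^\mu=J_w^{-1}e,\qquad \Delta w^\omega=-J_w^{-1}(\Delta x^{\rm af}\Delta z^{\rm af}).$$

The iteration of [14] is

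$$\hat w=w+\alpha(\Delta w^{\rm af}+\mu\Delta w^\mu+\omega\Delta w^\omega). \tag{2}$$

It satisfies

$$z\hat x+x\hat z=(2-\alpha)xz+\alpha\mu e-\alpha\omega\,\Delta x^{\rm af}\Delta z^{\rm af},\qquad \hat\varphi=(1-\alpha)\varphi+\alpha\mu. \tag{3}$$

For $\omega=0$ this is the ordinary primal-dual Newton step. If also $\mu=\varphi(w)$, we call it a *centering step*. A centering step preserves the gap.

### 2.2 Admissible choices

**Definition 1.** A *run in $\mathcal N$ with steplength bound $\bar\alpha$* is a sequence $w^0,\dots,w^N$ generated by (2) such that

1. $0\le\alpha_k\le\bar\alpha$, $\mu_k\ge0$ and $\omega_k\in\mathbb R$;
2. $\varphi(w^{k+1})\le\varphi(w^k)$;
3. every iterate lies in $\mathcal N$, except that $w^N$ may instead be an optimal solution.

The parameters may depend on the problem in any way. From a feasible start, OCPM minimizes $\hat\varphi$ over the steps with $\alpha\in[0,1]$ and $\mu,\omega\ge0$ that end in $\mathcal N_{-\infty}(\gamma)$. Since $\alpha=0$ is allowed, it generates a run with $\bar\alpha=1$.

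## 3 Convergence results

### 3.1 Technical results

Let $\mathcal L_0\subset\mathcal L$ be the $(n-1)$-dimensional space of directions along which $\varphi$ is constant. Given $w\in\mathcal W$ with $\varphi=\varphi(w)>0$, let $\tilde w$ be the central point with the same gap. We write $u:=w-\tilde w\in\mathcal L_0$ and $J:=J_{\tilde w}$.

For $v,v'\in\mathcal L$, define the local norm and a commutative product by

$$|v|:=\|(v_x/\tilde x,\ v_z/\tilde z)\|=\|Jv\|/\varphi,\qquad v\circ v':=\tfrac12J^{-1}(v_xv'_z+v'_xv_z)\in\mathcal L_0 .$$

The two expressions for $|v|$ agree because $v_x^Tv_z=0$. By the Cauchy–Schwarz inequality,

$$|v\circ v'|\le\tfrac12|v|\,|v'|. \tag{4}$$

Write $v^2:=v\circ v$ and $M_uv:=v+2u\circ v$. Then

$$xz-\varphi e=J(u+u^2),\qquad J_w=JM_u .$$

If $|u|<1$, then $w>0$, and $M_u$ and $M_u^{-1}$ have norms at most $1+|u|$ and $1/(1-|u|)$. In that case the centering step of length $\alpha$ is

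$$C_\alpha(w):=w-\alpha\,d(w),\qquad d(w):=M_u^{-1}(u+u^2)\in\mathcal L_0 .$$

We measure centrality by $\rho(w):=|d(w)|$.

**Lemma 1.** *Let $|u|\le1/2$, $d=d(w)$ and $\rho=\rho(w)$. Put $u_0:=u-d$ and $u_\beta:=u_0+\beta d$, so that $C_{1-\beta}(w)=\tilde w+u_\beta$. Then $|u_0|\le\rho^2$, and whenever $|u_\beta|<1$,*

$$d\big(C_{1-\beta}(w)\big)=\beta d+(1-\beta^2)M_{u_\beta}^{-1}d^2. \tag{5}$$

*Proof.* The equation $d+2u\circ d=u+u^2$ is equivalent to $u_0+u_0^2=d^2$. It also gives $u_0=M_u^{-1}u^2$, so $|u_0|\le1/4$. By (4), $|u_0|\le\rho^2/2+|u_0|/8$, and hence $|u_0|\le\rho^2$. Finally,

$$u_\beta+u_\beta^2=(1+\beta^2)d^2+\beta d+2\beta\,u_0\circ d=M_{u_\beta}(\beta d)+(1-\beta^2)d^2 .\qquad\square$$

Inside $\{w\in\mathcal W:\varphi>0\}$, define the open set $\mathcal U$ and the closed set $\mathcal K$ by

$$\mathcal U:=\{|u|<\tfrac12,\ \rho<\tfrac14\},\qquad \mathcal K:=\{|u|\le\tfrac12,\ \rho\le\tfrac15\}.$$

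Lemma 1 gives $|u|\le\rho+\rho^2$. Thus $|u|<5/16$ on $\mathcal U$ and $|u|<1/4$ on $\mathcal K$. In particular, $\mathcal K\subset\mathcal U$. Let $\iota:=C_2$ be the doubled centering step.

**Lemma 2.**

*(i) $\mathcal N_2(1/6)\subset\mathcal U\subset\mathcal N_2(1/3)$.*

*(ii) $C_\alpha$ maps $\mathcal U$ into $\mathcal U$ for $\alpha\in[0,2]$. On $\mathcal U$ we have $d(\iota w)=-d(w)$ and $C_\alpha(\iota w)=C_{2-\alpha}(w)$. In particular, $\iota$ is an involution of $\mathcal U$ and of $\mathcal U\setminus\mathcal K$.*

*(iii) If $w\in\mathcal U\setminus\mathcal K$ and $\alpha\ge2$, then $C_\alpha(w)\notin\mathcal K$.*

*(iv) If $w\in\mathcal U\setminus\mathcal K$, then every step (2) with $\omega=0$, $\alpha=20n$ and $0\le\hat\varphi\le\varphi$ ends outside the nonnegative orthant.*

*Proof.* (i) On $\mathcal U$ we have $\|xz-\varphi e\|/\varphi=|M_ud|\le\frac{21}{16}\cdot\frac14<\frac13$.

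Conversely, let $w\in\mathcal N_2(1/6)$ and $h:=J^{-1}(xz-\varphi e)$. By (4), the map $v\mapsto h-v^2$ is a contraction of the ball $|v|\le1/5$ in $\mathcal L_0$. Its fixed point gives a strictly feasible point with the same products as $w$, so it equals $u$. Therefore $|u|\le1/5$ and $\rho\le\frac16\cdot\frac54<\frac14$.

(ii) For $|\beta|\le1$ we have $|u_\beta|<5/16$. By (4) and (5),

$$\rho(C_{1-\beta}(w))\le|\beta|\rho+(1-|\beta|)\tfrac{16}{11}\rho^2\le\rho .$$

Taking $\beta=-1$ in (5) gives $d(\iota w)=-d(w)$, and the other assertions follow.

(iii) Suppose that $C_{1-\beta}(w)\in\mathcal K$ with $|\beta|\ge1$. Then $|u_\beta|<1/4$, so $|\beta|\rho\le|u_\beta|+|u_0|\le5/16$. By (5),

$$\rho(C_{1-\beta}(w))\ge|\beta|\rho-\tfrac23(\beta^2-1)\rho^2=\rho+(|\beta|-1)\rho\big[1-\tfrac23(|\beta|+1)\rho\big]\ge\rho>\tfrac15 .$$

This is a contradiction.

(iv) The step is $\hat w=w-\alpha d-(\varphi-\hat\varphi)M_u^{-1}J^{-1}e$, and $|\varphi J^{-1}e|=\sqrt n$. Suppose that $\hat w\ge0$. By (1), the vector $s:=\hat x/\tilde x+\hat z/\tilde z\ge0$ satisfies $n\le e^Ts\le2n$. Hence $|\hat w-\tilde w|=\|s-2e\|\le\|s\|\le2n$. It follows that

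$$\alpha/5<\alpha\rho\le2n+\tfrac5{16}+\tfrac{16}{11}\sqrt n<4n, \tag{6}$$

which contradicts $\alpha=20n$. $\square$

From now on, chains and homology are singular, with coefficients in $\mathbb Z_2$. We use homotopy invariance and excision [10, Section 2.1], together with the following form of the Borsuk–Ulam theorem [16].

**Lemma 3.** *Let $\iota$ denote the antipodal map of the sphere $S^k$. There are no chains $\chi_0,\dots,\chi_{k+1}$ in $S^k$ such that $\chi_0$ is a point and $\partial\chi_j=\chi_{j-1}+\iota\chi_{j-1}$ for $j\geq1$.*

*Proof.* Let $p:S^k\to\mathbb{RP}^k$ be the covering map. Let $t$ be the transfer, which sends a simplex to the sum of its two lifts. The sequence of chain complexes

$$0\to C_*(\mathbb{RP}^k)\xrightarrow{t}C_*(S^k)\xrightarrow{p}C_*(\mathbb{RP}^k)\to0$$

is exact. Each $p\chi_j$ is a cycle, and $\partial\chi_j=t(p\chi_{j-1})$. So the connecting homomorphism sends $[p\chi_j]$ to $[p\chi_{j-1}]$. Since $[p\chi_0]\ne0$, we obtain $[p\chi_{k+1}]\ne0$. But $H_{k+1}(\mathbb{RP}^k)=0$. $\square$

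The last lemma is a routine centering estimate.

**Lemma 4.** *Let $0<\gamma\le1/2$. From any point of $\mathcal N_{-\infty}(\gamma)$, at most $n/\gamma+\kappa_\gamma$ centering steps with $\alpha\le1$ reach $\mathcal N_2(1/6)$ without leaving $\mathcal N_{-\infty}(\gamma)$. Here $\kappa_\gamma$ depends only on $\gamma$.*

*Proof.* Let $v:=xz/\varphi$ and

$$\Theta:=\sum_i(1-v_i)^2/v_i=\sum_i1/v_i-n\le n/\gamma .$$

A centering step gives $\hat v=(1-\alpha)v+\alpha e+\alpha^2q$. Here $q$ is the componentwise product of two orthogonal vectors whose sum is $(e-v)/\sqrt v$. Thus $\|q\|_1\le\Theta/2$ and $\|q\|_\infty\le\Theta/4$.

Take $\alpha=\min\{\gamma^2,2/\Theta\}$. Then $\hat v\ge\gamma e$ for this and every shorter step, so the new point lies in $\mathcal N_{-\infty}(\gamma)$. By convexity of the reciprocal,

$$\hat\Theta\le(1-\alpha)\Theta+\frac{\alpha^2\Theta}{2\gamma^2}\le\Theta-\min\{\gamma^2\Theta/2,\ 1\}.$$

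Hence $\Theta\le1/72$ after $n/\gamma+\kappa_\gamma$ steps. Then $v\le2e$, and $\|v-e\|^2\le2\Theta\le1/36$. $\square$

### 3.2 Complexity and convergence results

We now suppose that a given gap cannot be reached. Under this assumption, every two iterations add one dimension to a family of reachable points surrounding the central path. Lemma 3 limits how long this can continue.

**Proposition 1.** *Let $w^0\in\mathcal U$ and $0<\varepsilon<\varphi(w^0)$. There is a run in $\mathcal U$ from $w^0$, with steplength bound $20n$ and at most $2n-1$ iterations, that ends at a point with gap $\varepsilon$. It has $\omega_k=0$ and $0\le\mu_k\le\varphi(w^k)$.*

*Proof.* Put $\bar\alpha:=20n$. Let $\mathcal R_k$ be the set of endpoints of runs in $\mathcal U$ from $w^0$ that have at most $k$ iterations, parameters as in the statement, and all gaps at least $\varepsilon$. Let $\mathcal S_k:=\mathcal R_k\setminus\mathcal K$. Suppose that no point of $\mathcal R_{2n-1}$ has gap $\varepsilon$.

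For $w\in\mathcal U$ with $\varphi(w)\ge\varepsilon$, define a path $\Gamma_s(w)$, $s\in[0,2]$, of steps (2) with $\omega=0$:

- for $s\in[0,1]$, take $\mu=\varphi$ and $\alpha=2+s(\bar\alpha-2)$;
- for $s\in[1,2]$, take $\alpha=\bar\alpha$ and $\mu=\varphi-(s-1)(\varphi-\varepsilon)/\bar\alpha$.

The map $\Gamma$ is continuous. Its values have gaps in $[\varepsilon,\varphi(w)]$, and $\Gamma_2(w)$ has gap $\varepsilon$. It has the following properties.

(a) $\Gamma_0=\iota$.

(b) If $w\notin\mathcal K$, then $\Gamma_s(w)\notin\mathcal K$ for all $s$. This is Lemma 2(iii) and (iv).

(c) If $w\in\mathcal R_k$ and $\Gamma_s(w)\in\mathcal U$, then $\Gamma_s(w)\in\mathcal R_{k+1}$.

(d) If $w\in\mathcal R_k$ and $k\le2n-2$, then $\Gamma_2(w)\notin\mathcal U$. This follows from (c) and our supposition.

*Claim 1. If $\chi$ is a chain in $\mathcal R_k$ and $\zeta=\chi+\iota\chi$ is a cycle, then $\zeta$ is a boundary in $\mathcal R_{k+1}$.*

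By Lemma 2(ii), the maps $C_\alpha$ with $\alpha\in[0,1]$ send $\mathcal R_k\cup\iota\mathcal R_k$ into $\mathcal R_{k+1}$. They form a homotopy from the inclusion to $C_1$. So $\zeta$ is homologous in $\mathcal R_{k+1}$ to $C_1\zeta$. Since $C_1\iota=C_1$, we have $C_1\zeta=2C_1\chi=0$.

*Claim 2. Let $k\le2n-2$. If a cycle $\zeta$ in $\mathcal S_k$ is a boundary in $\mathcal R_k$, then $\iota\zeta$ is a boundary in $\mathcal S_{k+1}$.*

Write $\zeta=\partial\xi$ with $\xi$ in $\mathcal R_k$, and let $Y:=\Gamma(\mathcal R_k\times[0,2])$. By (b), $\Gamma$ is a homotopy of maps of pairs $(\mathcal R_k,\mathcal S_k)\to(Y,Y\setminus\mathcal K)$. By (a) and (d), it joins $\iota$ to a map with values in $Y\setminus\mathcal K$. Hence $[\iota\xi]=0$ in $H_*(Y,Y\setminus\mathcal K)$.

The sets $Y\cap\mathcal U$ and $Y\setminus\mathcal K$ form an open cover of $Y$. By excision, the inclusion induces an isomorphism

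$$H_*\big(Y\cap\mathcal U,\ (Y\cap\mathcal U)\setminus\mathcal K\big)\longrightarrow H_*(Y,Y\setminus\mathcal K).$$

The chain $\iota\xi$ lies in $Y\cap\mathcal U$, so its class on the left is also zero. Applying the connecting homomorphism, we see that $\iota\zeta$ is a boundary in $(Y\cap\mathcal U)\setminus\mathcal K$. By (c), this set is contained in $\mathcal S_{k+1}$, which proves the claim.

We now construct $j$-chains $\chi_j$ in $\mathcal S_{2j+1}$, for $j=0,\dots,n-1$, such that $\chi_0$ is a point and $\partial\chi_j=\chi_{j-1}+\iota\chi_{j-1}$.

The path $\Gamma_s(w^0)$ starts in $\mathcal U$ and ends outside it. By connectedness it meets $\mathcal U\setminus\mathcal K$, which gives $\chi_0$.

Suppose that $\chi_j$ has been constructed, with $j\le n-2$. Then $\zeta:=\chi_j+\iota\chi_j$ is a cycle in $\mathcal S_{2j+2}$, and $\iota\zeta=\zeta$. By Claim 1 it is a boundary in $\mathcal R_{2j+2}$. By Claim 2 it is the boundary of a chain $\chi_{j+1}$ in $\mathcal S_{2j+3}$.

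Finally, $w\mapsto d(w)/\|d(w)\|$ maps $\mathcal U\setminus\mathcal K$ continuously into the unit sphere $S^{n-2}$ of $\mathcal L_0$. By Lemma 2(ii), it carries $\iota$ to the antipodal map. The images of $\chi_0,\dots,\chi_{n-1}$ contradict Lemma 3. $\square$

**Theorem 1 (Long steps).** *Let (P-D) be strictly feasible.*

*(i) From every $w^0\in\mathcal N_2(1/6)$ there is a run in $\mathcal N_2(1/3)$, with steplength bound $20n$, that ends at an optimal solution after at most $2n-1$ iterations.*

*(ii) Let $0<\gamma\le1/2$. From every $w^0\in\mathcal N_{-\infty}(\gamma)$ there is a run in $\mathcal N_{-\infty}(\gamma)$, with steplength bound $20n$, that ends at an optimal solution after at most $(2+1/\gamma)n+\kappa_\gamma$ iterations.*

*In both cases $\omega_k=0$ and $0\le\mu_k\le\varphi(w^k)$.*

*Proof.* (i) Apply Proposition 1 to a sequence $\varepsilon\to0$. Extend each run to exactly $2n-1$ iterations by steps with $\alpha=0$. The parameters are bounded, and by (1) so is the set of feasible points with gap at most $\varphi(w^0)$. We may therefore assume that all parameters and iterates converge.

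Let $N$ be the first index at which the limit iterate has gap zero. That iterate is feasible, hence optimal. The earlier limit iterates have positive gap and $|u|\le5/16$, and they lie in $\mathcal N_2(1/3)$. The directions are continuous at these points, so (2) holds in the limit.

(ii) Apply Lemma 4 and then (i), noting that $\mathcal N_2(1/3)\subset\mathcal N_{-\infty}(\gamma)$. $\square$

*Remark 1.* The proof applies to any $n$-dimensional affine space $\mathcal W\subset\mathbb R^{2n}$ that contains a positive point and whose directions satisfy $u_x^Tu_z=0$. The homogeneous self-dual embedding [18] of an arbitrary LP is such a space, with $n+1$ pairs of variables and a known central point. The final iterate is a limit of points of $\mathcal N_2(1/3)$, so it is strictly complementary [9]. Thus $2n+1$ iterations on the embedding give an optimal solution or a certificate of primal or dual infeasibility.

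The argument also covers semidefinite programming, with no assumption of nondegeneracy or strict complementarity. We use the direction of Alizadeh, Haeberly and Overton [1], which is Newton's direction for $\frac12(XZ+ZX)=\mu I$.

**Corollary 1.** *Consider a primal-dual pair of strictly feasible semidefinite programs with matrices of order $n\ge2$. From any central point, an optimal pair can be reached in at most $n(n+1)-1$ such Newton iterations. The steplengths lie in $[0,30n]$, and all earlier iterates are positive definite.*

*Proof.* Replace componentwise products by symmetrized matrix products, and let $\varphi=\operatorname{tr}(XZ)/n$. Now $\dim\mathcal L=n(n+1)/2$. At a central point we may assume that $\tilde X=\operatorname{diag}(\tilde x)$ and $\tilde Z=\varphi\tilde X^{-1}$.

For $V\in\mathcal L$, put $\bar V_X=\tilde X^{-1/2}V_X\tilde X^{-1/2}$ and $\bar V_Z=\tilde Z^{-1/2}V_Z\tilde Z^{-1/2}$. These matrices are orthogonal to each other. Define $|V|:=\sqrt2\,\|\bar V_X+\bar V_Z\|_F$.

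Let $W=V\circ V'$ and $G=\bar V_X\bar V'_Z+\bar V'_X\bar V_Z$. The equation defining $W$ reads

$$(\bar W_X+\bar W_Z)_{ij}=\frac{\tilde x_iG_{ij}+\tilde x_jG_{ji}}{2(\tilde x_i+\tilde x_j)} .$$

Hence $|W|\le\|G\|_F\le\frac12|V|\,|V'|$, which is (4). Central points lie in $\mathcal U$, and $|u|<1$ implies positive definiteness.

Lemma 1 and Lemma 2(ii), (iii) are therefore unchanged. The bound in (6) becomes $2\sqrt2\,n+\frac5{16}+\frac{16}{11}\sqrt{2n}<6n$, so Lemma 2(iv) holds with $\alpha=30n$. Proposition 1 and the limit argument then give $2\dim\mathcal L-1$ iterations. $\square$

## 4 Lower bounds

### 4.1 A family of hard problems

Fix $\gamma\in(0,1)$ and $n\ge160$. Put $r:=\lfloor n/80\rfloor$, so that $80r\le n\le160r$, and let $\ell_j:=2^{r-j}$. The number $T$ will be a large tenth power of an integer. The symbols $O$, $o$ and $\asymp$ refer to $T\to\infty$. They are uniform over the points considered and may depend on $n$ and $\gamma$.

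A *block* is the problem of minimizing $p_0\ge0$ subject to

$$0\le p_j\le p_{j-1},\qquad p_j\le T^{\ell_j}q_{j-1},\qquad 0\le q_j\le q_{j-1}+T^{-\ell_j}p_{j-1}\qquad(j=1,\dots,r), \tag{7}$$

where $q_0$ is the constant $1$. We add a slack for each of the $3r$ upper bounds. We also add $r$ variables constrained to equal $p_r$ and $r$ variables constrained to equal $q_r$, which we call *copies*.

The block is now in standard form, with $7r+1$ variables and full row rank. It has positive feasible points and bounded level sets, so its dual is also strictly feasible. Its optimal value is $0$.

The problem $\mathrm{LP}_n(T)$ consists of ten independent blocks, indexed by $h=0,\dots,9$. The cost of block $h$ is multiplied by $T^{-h/10}$. We add variables of zero cost, each fixed at $1$, until there are $n$ variables.

For $\lambda\in[0,2^r]$, define $f_0=\lambda$, $g_0=0$ and

$$f_j=\min\{f_{j-1},\ g_{j-1}+\ell_j\},\qquad g_j=\max\{g_{j-1},\ f_{j-1}-\ell_j\}.$$

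Induction gives

$$f_j+g_j=\lambda,\qquad f_j-g_j=\operatorname{dist}(\lambda,2\ell_j\mathbb Z),\qquad |f_{j-1}-g_{j-1}-\ell_j|=\operatorname{dist}(\lambda,\ell_j+2\ell_j\mathbb Z). \tag{8}$$

We assign an exponent $\phi_i(\lambda)$ to each variable $x_i$ of a block. It is $f_j$ for $p_j$ and $g_j$ for $q_j$, and a copy has the exponent of its original. The three slacks in (7) have exponents $f_{j-1}$, $g_{j-1}+\ell_j$ and $g_j$, respectively.

By (8), each $\phi_i$ is an integer at integers, and is affine with slope $0$ or $1$ between consecutive integers. The slopes of $f_r$ and of $g_r$ alternate, so both functions increase by $1$ over every interval of length $2$.

A strictly feasible primal-dual point of a block with cost $p_0$ has *level* $\lambda\in[0,2^r]$ if $x_iz_i\asymp T^\lambda$ for all $i$. Let $w\in\mathcal N_{-\infty}(\gamma)$ be a point of $\mathrm{LP}_n(T)$ with $x^Tz=T^\Lambda$. After its dual variables are multiplied by $T^{h/10}$, block $h$ has level $\Lambda+h/10$. We always use this value for its level.

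**Lemma 5.** *At a point of level $\lambda$, we have $x_i\asymp T^{\phi_i(\lambda)}$ and $z_i\asymp T^{\lambda-\phi_i(\lambda)}$.*

*Proof.* The optimal value is $0$, so $c^Tx\le x^Tz$ and $-b^Ty\le x^Tz$. Consequently,

$$z^Tx'\le2x^Tz\qquad\text{for every feasible }x'\text{ with }c^Tx'\le x^Tz. \tag{9}$$

Every such $x'$ satisfies $x'_i=O(x_i)$, and $x$ is itself one of them. So $x_i$ has the order of the maximum of $x'_i$ over this set.

By (7), that maximum has order $T^{\phi_i(\lambda)}$. For $p_j$ and $q_j$, make all of these variables as large as possible. For a slack, do the same, and then set the variable it bounds and all variables with larger $j$ to zero. $\square$

The copies allow us to make the constants for $p_j$ and $q_j$ independent of $n$.

**Lemma 6.** *Let $w\in\mathcal N_{-\infty}(\gamma)$ be a point of $\mathrm{LP}_n(T)$, and consider a block of level $\lambda\in[0,2^r]$. For large $T$ and all $j$, the ratios $p_j/T^{f_j(\lambda)}$ and $q_j/T^{g_j(\lambda)}$ lie between $\frac19(\gamma/320)^2$ and $3$.*

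*Proof.* Positive numbers that satisfy (7) also satisfy

$$p_jq_j\le p_{j-1}q_{j-1}\big(1+\min\{\tau_j,1/\tau_j\}\big),\qquad \tau_j:=\frac{p_{j-1}}{T^{\ell_j}q_{j-1}} .$$

The sets $\ell_j+2\ell_j\mathbb Z$ are disjoint sets of integers. So if $p_j\asymp T^{f_j}$ and $q_j\asymp T^{g_j}$ for all $j$, then (8) shows that all but at most one of the factors in parentheses are $1+o(1)$. For large $T$ this gives

$$p_kq_k\le3p_jq_j\qquad(j\le k). \tag{10}$$

Let $P_j,Q_j$ be the largest values permitted by (7) when $P_0=T^\lambda$. Then $P_j\ge T^{f_j}$ and $Q_j\ge T^{g_j}$, and these are their orders. By (10), $P_jQ_j\le3T^\lambda$. Thus $P_j\le3T^{f_j}$ and $Q_j\le3T^{g_j}$. Since $c^Tx\le x^Tz$ gives $p_0\le T^\lambda$, the upper bounds follow.

Inequality (9) also holds for $\mathrm{LP}_n(T)$. Apply it to a point $x'$ that has $p'_j=T^{f_j}$ and $q'_j=T^{g_j}$ in this block and is optimal in the others. The $r$ copies of $p_r$ give

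$$r\,(\gamma\varphi/p_r)\,T^{f_r}\le2n\varphi,$$

so $p_r\ge(\gamma/320)T^{f_r}$. Likewise $q_r\ge(\gamma/320)T^{g_r}$. By Lemma 5 and (10), $p_jq_j\ge\frac13(\gamma/320)^2T^\lambda$. The lower bounds now follow from the upper bounds. $\square$

We next estimate the right-hand side of the corrector. Let $\pi:=\Delta x^{\rm af}\Delta z^{\rm af}/(xz)$. This vector can be computed block by block, and it is unchanged when the cost and dual variables of a block are rescaled.

**Lemma 7.** *Consider a point of a block with level $\lambda\in[1,2^r]$.*

*(i) If the fractional part of $\lambda$ lies in $[0.1,0.2)$, then $\|\pi\|_\infty>T^{-0.3}$ for large $T$.*

*(ii) If it lies in $[0.4,0.5)$, then $\|\pi\|_\infty=O(T^{-0.4})$.*

*Proof.* (i) Suppose that $\|\pi\|_\infty\le\varepsilon:=T^{-0.3}$. An affine-scaling step of length $\alpha$ in this block multiplies the products by $(1-\alpha)e+\alpha^2\pi$. The step $\alpha=1-2\varepsilon$ is therefore strictly feasible and reaches level $\lambda-0.3$.

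Between these two levels, $f_r$ decreases by an amount in $[0.1,0.2]$. If $i$ is the index of $p_r$, Lemma 5 gives $\hat x_i/x_i=O(T^{-0.1})$ and $\hat z_i/z_i=O(T^{-0.1})$. By (3), however, these two ratios add up to $2-\alpha>1$.

(ii) Let $B$ and $N$ be the sets of indices whose exponents have slope $0$ and $1$ at $\lambda$. Put $D:=\operatorname{diag}(\sqrt{x/z})$ and $v:=\sqrt{xz}$. Let $\Pi$ be the orthogonal projection onto $\ker AD$, where $A$ is the matrix of the block. Then

$$\Delta x^{\rm af}\Delta z^{\rm af}=(\Pi v)\,((I-\Pi)v).$$

Choose a column basis $H$ of $AD$ with largest absolute determinant. By Cramer's rule, the entries of $E:=(AD)_H^{-1}AD$ have absolute value at most $1$. They are

$$E_{ij}=(A_H^{-1}A)_{ij}\,D_{jj}/D_{ii},\qquad i\in H.$$

The first factor is one of finitely many rational functions of $T$. So it is zero or has the order of an integer power of $T$.

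Suppose that $i$ and $j$ lie on different sides of the partition $(B,N)$. By Lemma 5, $D_{jj}/D_{ii}\asymp T^{\phi_j-\phi_i}$, and $\phi_j-\phi_i\in\pm\lambda+\mathbb Z$. A nonzero $|E_{ij}|$ therefore has order $T^\delta$ with $|\delta|\ge0.4$. Since $|E_{ij}|\le1$, we must have $\delta\le-0.4$.

Thus $E$ is block diagonal up to $O(T^{-0.4})$. It is bounded and contains an identity matrix, so $\Pi=I-E^T(EE^T)^{-1}E$ satisfies $\Pi_{BN}=O(T^{-0.4})$.

Let $w'$ be a central point of level $\lfloor\lambda\rfloor$. By Lemma 5, $x'/x$ and $z'/z$ are bounded, and $x'_N/x_N$ and $z'_B/z_B$ are $O(T^{-0.4})$. Feasibility of $w$ and $w'$ gives

$$\Pi v=\Pi(vz'/z),\qquad (I-\Pi)v=(I-\Pi)(vx'/x).$$

Hence $(\Pi v)_B$ and $((I-\Pi)v)_N$ are $O(T^{-0.4}\|v\|)$. All entries of $v$ have the same order, and the claim follows. $\square$

### 4.2 Results

Put

$$\kappa:=27(320/\gamma)^2,\qquad \eta:=\gamma/(1000\kappa^3),\qquad \bar\alpha:=\max\{2,\eta n\}.$$

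We make no attempt to optimize these constants.

**Lemma 8.** *Let $T$ be large. Consider an iteration $w\to\hat w$ of a run for $\mathrm{LP}_n(T)$ in $\mathcal N_{-\infty}(\gamma)$ with steplength bound $\bar\alpha$. If $x^Tz=T^\Lambda$ with $\Lambda\in[2^{r-1},2^r-1]$, then $\hat x^T\hat z>T^{\Lambda-2}$.*

*Proof.* Suppose that $\hat x^T\hat z\le T^{\Lambda-2}$. Let $w'$ be the central point with $x'^Tz'=T^{\Lambda-2}$. By (1), $\hat w\le2nw'$. So Lemma 5 gives $\hat x_i=O(x_i)$ in every block. For the index $i$ of any $p_r$ or $q_r$, it gives

$$\hat x_i/x_i=O(1/T),\qquad \hat z_i/z_i=O(1/T). \tag{11}$$

*Step 1: the corrector is negligible in one block.* By (1), the entries of $z\hat x+x\hat z$ lie in $[0,2n\varphi]$. Also

$$0\le\alpha\mu=\hat\varphi+(\alpha-1)\varphi\le\bar\alpha\varphi .$$

Hence (3) gives $|\alpha\omega|\,\|\pi\|_\infty=O(1)$. One of the ten blocks satisfies the hypothesis of Lemma 7(i), so $|\alpha\omega|=O(T^{0.3})$.

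Another block satisfies the hypothesis of Lemma 7(ii). We work in that block from now on, and denote its level by $\lambda$. For all its indices,

$$z_i\hat x_i+x_i\hat z_i=(2-\alpha)x_iz_i+\alpha\mu+o(\varphi). \tag{12}$$

Suppose that $\alpha\le2$. Then the right-hand side is at least

$$\gamma[(2-\alpha)\varphi+\alpha\mu]-o(\varphi)\ge(\gamma-o(1))\varphi,$$

which contradicts (11). Therefore $2<\alpha\le\eta n=\bar\alpha$, and (12) gives

$$z_i\hat x_i\le(\bar\alpha+o(1))\varphi. \tag{13}$$

*Step 2: a chain of variables changes gradually.* For each $j$, exactly one of $p_j$ and $q_j$ has an exponent of slope $0$ at $\lambda$. Call this variable $t_j$ and its exponent $\psi_j$. In particular, $t_0=q_0=1$.

By (8), the two terms compared in the definition of $\psi_j$ differ by at least $0.4$. The term attaining the minimum or maximum has slope $0$, so it involves $\psi_{j-1}$. Thus one upper bound on $t_j$ in (7) contains a term $a_jt_{j-1}$, with $a_j$ a power of $T$. If $s_j$ is the slack of that bound, then

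$$t_j\le(1+o(1))a_jt_{j-1},\qquad \hat t_j\ge a_j\hat t_{j-1}-\hat s_j. \tag{14}$$

If $t_j=p_j$, there is a second upper bound. Its slack $s'_j$ satisfies $t_j/s'_j=O(T^{-0.4})$, by Lemma 5.

Write $z(s)$ for the dual slack of a variable $s$. Increase $t_j$ by one, keep all other $p$'s and $q$'s fixed, and adjust slacks and copies. This is a direction of zero cost in $\ker A$, so it is orthogonal to $z$. Consequently,

$$z(s_j)+z(s'_j)\ge a_{j+1}z(s_{j+1})\quad(j<r),\qquad z(s_r)+z(s'_r)\ge r\gamma\varphi/t_r,$$

where the terms $z(s'_j)$ are omitted if absent. Multiply by $t_j$, and use $z(s'_j)t_j=o(\varphi)$ and (14). Backward induction gives

$$z(s_j)\,t_j\ge(\gamma r-o(1))\varphi\qquad(j=1,\dots,r).$$

By (13), $\hat s_j/t_j\le\bar\alpha/(\gamma r)+o(1)$. The ratios $\theta_j:=\hat t_j/t_j$ are bounded, so (14) and $n\le160r$ give

$$\theta_{j-1}-\theta_j\le\frac{\bar\alpha}{\gamma r}+o(1)\le\frac{0.16}{\kappa^3}+o(1). \tag{15}$$

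*Step 3: the chain must change abruptly.* Let $\hat\lambda\le\lambda-2$ be the level of the block at $\hat w$, defined by the same formula as before, with $\hat\lambda=-\infty$ if $\hat w$ is optimal.

Suppose first that $\hat\lambda<0$. Then $\hat p_1\le\hat p_0\le1$. Since $\lambda>\ell_1$, we have $t_1=p_1\asymp T^{\ell_1}$. Hence $\theta_0-\theta_1=1-o(1)$, contradicting (15).

Now suppose that $\hat\lambda\ge0$, so that $\hat w\in\mathcal N_{-\infty}(\gamma)$. Put $\delta_j:=\psi_j(\lambda)-\psi_j(\hat\lambda)\ge0$. Lemma 6, applied at both points, gives

$$\kappa^{-1}T^{-\delta_j}\le\theta_j\le\kappa T^{-\delta_j}.$$

We have $\theta_0=1$ and $\delta_r\ge1$. Moreover $\psi_j(\lambda)\in\mathbb Z$, and $\psi_j(\hat\lambda)\in\mathbb Z\cup(\hat\lambda+\mathbb Z)$. So the numbers $\delta_j$ take at most one value $\delta$ in $(0,1)$. Put $\delta:=0$ if there is none. For large $T$ there are two cases.

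- If $T^{-\delta}\le1/(2\kappa^2)$, then no $\theta_j$ lies in the interval $(1/(2\kappa),\,1/\kappa)$.
- Otherwise, no $\theta_j$ lies in the interval $(\kappa/T,\,1/(2\kappa^3))$.

In both cases the sequence passes from $\theta_0=1$ to $\theta_r\le\kappa/T$ while skipping an interval of length at least $1/(4\kappa^3)$. This contradicts (15). $\square$

**Theorem 2 (Short steps).** *For every $\gamma\in(0,1)$ there is $\eta>0$ with the following property. For every $n\ge160$ there are a strictly feasible problem (P-D) with $n$ variables and rational data, and a central point $w^0$, such that every run from $w^0$ in $\mathcal N_{-\infty}(\gamma)$ with steplength bound $\max\{2,\eta n\}$ needs at least*

$$2^{\lfloor n/80\rfloor-2}$$

*iterations to reach $x^Tz\le1$. In particular, this holds for OCPM started at $w^0$.*

*Proof.* Take $\mathrm{LP}_n(T)$ with $T$ large, and let $w^0$ be its central point with $x^Tz=T^{2^r-1}$. Let $k$ be the first index at which $x^Tz<T^{2^{r-1}}$. By Lemma 8, $2^{r-1}>2^r-1-2k$. Since $k$ is an integer and $r\geq2$, we get $k\ge2^{r-2}$. $\square$

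The data of $\mathrm{LP}_n(T)$ have exponentially many digits, so Theorem 2 is consistent with the weakly polynomial bounds for interior-point methods. It remains to show that the linear count in Theorem 1 cannot be improved.

**Proposition 2.** *For every $n\ge2$ there are a problem (P-D) with $n$ variables and a central point from which any sequence of steps (2) needs at least $\lfloor n/2\rfloor/3$ iterations to reach an optimal solution. The parameters may be arbitrary real numbers, provided that the earlier iterates are strictly feasible.*

*Proof.* Choose algebraically independent numbers $\xi_1,\dots,\xi_{\lfloor n/2\rfloor}\in(0,1)$. For each such $\xi$, take a subproblem with the constraint $x_1+x_2=2$ and with

$$x^0=(1-\xi,\ 1+\xi),\qquad z^0=c=e/x^0 .$$

If $n$ is odd, add one fixed variable with $x^0=z^0=1$. The starting point is central, and each subproblem has $x_1=0$ at the optimum.

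Suppose that $N$ steps reach the optimum, with $3N<\lfloor n/2\rfloor$. Then some $\xi$ is transcendental over the field generated by the $3N$ parameters. Iteration (2) acts separately on the subproblems. So in this subproblem the iterates are rational functions of $\xi$ over that field, and the function $x_1^N$ vanishes identically.

Now evaluate these functions at $\xi=0$. By induction, they are regular there, with $x^k=(1,1)$ and $z^k=(\varphi_k,\varphi_k)$, where $\varphi_k=\varphi(w^k)$. Indeed, for $k<N$ we have $\varphi_k>0$, so the Newton matrix at this point is nonsingular, and by symmetry all three directions have zero $x$-part. Thus $x_1^N=1$ at $\xi=0$, a contradiction. $\square$

**Corollary 2 (Threshold).** *Fix $0<\gamma\le1/2$. Consider the worst case, over strictly feasible problems with $n$ variables and starting points in $\mathcal N_{-\infty}(\gamma)$, of the least number of iterations of a run in $\mathcal N_{-\infty}(\gamma)$ that ends at an optimal solution. This number is at least $2^{\Omega(n)}$ if $\bar\alpha\le\max\{2,\eta n\}$, and it is $\Theta(n)$ if $\bar\alpha\ge20n$.*

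## 5 Final Remarks

For strictly feasible runs with $\mu\geq0$ and a nonincreasing gap, we have located, up to a constant factor, the steplength at which the optimal number of iterations falls from exponential to linear. The corrector has no effect on the order of this threshold: the lower bound allows every real weight, and the upper bound uses none. In particular, within the parameter range of OCPM, no amount of lookahead gives a number of iterations polynomial in $n$ alone.

Theorem 1 also marks a limit for lower bounds of the type in [2]. Such bounds cannot be extended to all primal-dual Newton methods whose iterates stay near the central path. Some further restriction is necessary, such as one on the segments or on the steplengths.

Theorem 1 is not a practical algorithm. Its parameters depend on the whole problem, and the proof controls neither the work needed to find them nor the precision they require. We do not know whether a greedy rule with steplengths of order $n$ takes polynomially many iterations in $n$, or whether limited lookahead is enough. We also leave open the behavior between $\eta n$ and $20n$, and the corresponding question for infeasible iterates without an embedding.
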